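# Optimal Activation Functions for Random Features Regression at Finite Aspect Ratios and Polynomial Scalings

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang & Bento (2023) found the Activation Functions (AFs) that minimize a combination of test error and sensitivity for the Random Features Regression (RFR) model in three limits of the proportional regime. We solve this problem for all finite aspect ratios and all positive regularizations, in every regime where the width and the sample size are of order $d^\ell$. We treat both their sensitivity and the mean squared gradient. The optimal AFs are polynomials of degree exactly $\ell$, whose leading coefficient is determined by a root of an explicit polynomial of degree at most six. In particular, a non-linear AF is never optimal in the proportional regime. We also show that, for any target and a large class of first-layer weights, every AF is dominated by a rescaled truncation of itself.

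## 1 Introduction

The RFR model is one of the few neural architectures whose test error, including its double descent curve, is known exactly in high dimension (Mei & Montanari, 2022). This allows the choice of AF to be posed as an explicit optimization problem.

Wang & Bento (2023, Theorems 9–11) solved this problem when the width $N$ and the sample size $n$ are proportional to the dimension $d$, after one further limit: vanishing regularization, $N/d\to\infty$, or $n/d\to\infty$. In the first two limits they found non-linear optimal AFs. Away from these limits, Demir & Doğan (2023) optimized the AF by grid search. For $N,n\asymp d^\ell$ the test error is known (Hu et al., 2024), but we know of no result that identifies the optimal AFs. Appendix A discusses further work and the origin of the ideas we use.

We give an analytical solution that needs none of the three limits. Our conclusions are as follows.

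1. Removing the high-degree part of an AF and rescaling the rest improves test error and sensitivity simultaneously (Theorem 2).
2. When $N,n\asymp d^\ell$, every optimal AF is a polynomial of degree $\ell$. We compute these AFs and decide exactly when they exist (Theorem 3).
3. Each non-linear AF that is optimal in the ridgeless limit is strictly beaten, at every positive regularization, by a linear AF.
4. There are at most two optimal magnitudes for the leading coefficient, and two can occur.

### 1.1 Problem set up

The training data are $y_i=f_d(x_i)+\epsilon_i$ for $i\le n$, where the $x_i$ are i.i.d. uniform on $\mathbb S^{d-1}(\sqrt d)$. Given unit vectors $w_1,\dots,w_N$ independent of the data, an AF $\sigma$ and a penalty $\gamma>0$, the RFR model outputs $f=f_{\hat a}$, where

$$
f_a(x)=\sum_{i=1}^N a_i\,\sigma(\langle w_i,x\rangle),\qquad 
\hat a=\arg\min_a\ \frac1n\sum_{i=1}^n\big(y_i-f_a(x_i)\big)^2+\gamma\|a\|^2 .
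$$

Let $x$ be a fresh input and let $\nabla$ be the gradient along the sphere. Averaging also over the training data, define

$$
\mathcal E=\mathbb E\,(f(x)-f_d(x))^2,\qquad 
\mathcal S_1=\mathbb E\,\|\mathbb E_x\nabla f(x)\|^2,\qquad 
\mathcal S_2=\mathbb E\,\|\nabla f(x)\|^2 .
$$

Wang & Bento work with $\mathcal S_1$ and leave the mean squared gradient open in their Appendix B. For $\alpha\in[0,1)$ and $\mathcal S\in\{\mathcal S_1,\mathcal S_2\}$, let

$$L=(1-\alpha)\,\mathcal E+\alpha\,\mathcal S .$$

**Our question is:** *which AFs minimize the limit of $L$ as $d\to\infty$?*

## 2 Background on the asymptotic properties of the RFR model

Let $\mathsf P_j$ be the projection onto the spherical harmonics of degree $j$, and let $D_j\sim d^j/j!$ be its rank. Let $q_j$ be the orthonormal polynomials for the law of one coordinate of $x$, with positive leading coefficients, and write $\sigma=\sum_j h_{j,d}\,q_j$. As $d\to\infty$, $h_{j,d}$ tends to the normalized Hermite coefficient $h_j$ of $\sigma$. Let $G_j$ be the $N\times N$ matrix with entries $\mathbb E\,q_j(\langle w_i,x\rangle)q_j(\langle w_k,x\rangle)$.

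We fix an integer $\ell\ge1$ and set $\mu_\star^2=\sum_{j>\ell}h_j^2$. For $\ell=1$, the numbers $h_0,h_1,\mu_\star$ are the $\mu_0,\mu_1,\mu_\star$ of Wang & Bento. Matrix norms are operator norms. The letters $c,C$ denote positive constants that do not depend on $d$.

**Assumption 1.** The AF does not depend on $d$, is weakly differentiable, and satisfies $|\sigma(u)|,|\sigma'(u)|\le Ce^{C|u|}$.

**Assumption 2.** The noise is i.i.d. and independent of the inputs, with mean zero, variance $\tau^2$ and finite fourth moment. The norms $\|f_d\|_{L^4}$ are bounded.

Each theorem also uses one of the next two assumptions.

**Assumption 3 (general weights).** We have $N\to\infty$ and $N\le d^C$, and $N/n$ and $\gamma$ lie in $[c,C]$. The weights satisfy $\max_{i\ne k}|\langle w_i,w_k\rangle|\le N^{-c}$. For each fixed $j>\ell$,

$$\|G_j-I\|\to0,\qquad \sum_{i=1}^N\big(\mathbb E\,f_d(x)\,q_j(\langle w_i,x\rangle)\big)^2\to0 .$$

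**Assumption 4 (regime of degree $\ell$).** The $w_i$ are i.i.d. uniform and independent of $f_d$. For some $\psi_1,\psi_2,\lambda\in(0,\infty)$,

$$N/D_\ell\to\psi_1,\qquad n/D_\ell\to\psi_2,\qquad \gamma=N\lambda/D_\ell .$$

Also, $\|\mathsf P_jf_d\|_{L^2}\to F_j$ for $j\le\ell$, with $F_\ell>0$, and $\|\mathsf P_{>\ell}f_d\|_{L^2}\to F_\star$. We write $\eta=(F_\star^2+\tau^2)/F_\ell^2$.

When the weights or the target are random, bounds and limits are meant in probability. Assumption 4 implies Assumption 3 (Lemma 1). With $\ell=1$ it covers the setting of Wang & Bento, whose signal to noise ratio is $\rho=1/\eta$.

We call an AF *admissible* if it satisfies Assumption 1 and $h_j\neq0$ for all $j<\ell$. For $\ell=1$ this is the condition $\mu_0\ne0$ of Mei & Montanari (2022).

### 2.1 Asymptotic test error and sensitivity

The optimization becomes tractable after a change of variables. Let

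$$\mathcal T=\{(s,t):\ 0\le s<1,\ t\ge0,\ s+t<\min\{\psi_1,\psi_2\}\},$$

and associate $(s,t)\in\mathcal T$ with the AFs for which

$$
h_\ell^2=\frac{s}{1-s}\,\Upsilon,\qquad \mu_\star^2=t\,\Upsilon,\qquad\text{where }\ \Upsilon=\frac{\lambda\psi_1\psi_2}{(\psi_1-s-t)(\psi_2-s-t)} .\tag{1}
$$

Throughout the paper we abbreviate

$$u=1-s,\qquad u_1=\psi_1-s,\qquad u_2=\psi_2-s,\qquad v=su,\qquad K=\psi_1-s^2=u_1+v,$$

and we define

$$
R=\frac{\eta+u^2+v(v+t)/K}{1-\big(s^2+(v+t)^2/K\big)/\psi_2},\qquad 
B=\frac{v+(v+t)R/\psi_2}{K},\qquad 
S=s^2\Big(1+\frac R{\psi_2}\Big)+vB .\tag{2}
$$

The denominators are positive on $\mathcal T$, because $0\le v+t<\min\{K,\psi_2-s^2\}$ there.

Put $\omega_j=\mathbf 1\{j=1\}$ if $\mathcal S=\mathcal S_1$, and $\omega_j=j$ if $\mathcal S=\mathcal S_2$. Put $\bar\omega=\mu_\star^{-2}\sum_{j>\ell}\omega_jh_j^2$, with $\bar\omega=0$ if $\mu_\star=0$.

**Theorem 1.** *The map (1) is a bijection from $\mathcal T$ onto $[0,\infty)^2$. Under Assumptions 2 and 4, every admissible AF satisfies*

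$$
\mathcal E\to F_\ell^2R-\tau^2,\qquad 
\mathcal S\to\sum_{j<\ell}\omega_jF_j^2+F_\ell^2\,(\omega_\ell S+\bar\omega\,tB).
$$

Much of Theorem 1 restates known formulas: the test error of Mei & Montanari (2022) and Hu et al. (2024), and, for $\ell=1$, the formula for $\mathcal S_1$ of D'Amour et al. (2022). We include a proof because we also need $\mathcal S_2$ and the boundary case $\mu_\star=0$, where the optimum lies. Appendix C checks that for $\ell=1$ and $\mathcal S=\mathcal S_1$ the limit $L^\infty$ of $L$ is exactly the objective of Wang & Bento.

## 3 Main results

Section 3.1 determines the shape of optimal AFs for general weights. Section 3.2 computes their parameters. Full proofs are in Appendix B.

### 3.1 Optimal activation functions are polynomials

**Theorem 2.** *Let Assumptions 1–3 hold. There are a constant $c>0$ and numbers $b_d\in[c,1]$, which do not depend on the target or the noise, such that the polynomial $\tilde\sigma=b_d\sum_{j\le\ell}h_{j,d}\,q_j$ satisfies*

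$$
\mathcal E(\sigma)+\tau^2\ \ge\ (1+c\mu_\star^4)\,\big(\mathcal E(\tilde\sigma)+\tau^2\big)-o(1),\qquad 
\mathcal S_i(\sigma)\ \ge\ \mathcal S_i(\tilde\sigma)-o(1)\quad(i=1,2).
$$

*Both AFs are trained with the same weights, sample size and penalty.*

**Remark 1.** For uniform weights, Theorem 2 applies to every target bounded in $L^4$ whenever $d^c\le N\asymp n\le d^{\ell+1-c}$. The exponent of $N$ need not be an integer.

*Proof's main ideas.* The coefficients $\hat a$ have mean close to $(\Omega+\kappa I)^{-1}\nu$. Here $\Omega$ is the second moment of the features, $\nu$ is their correlation with the label, and $\kappa$ is an effective penalty. The high-degree part of $\sigma$ adds $\mu_\star^2I$ to $\Omega$ and leaves $\nu$ unchanged. We delete this part and choose $b_d$ so that $\kappa$ increases by $\mu_\star^2$. The mean of $\hat a$ stays the same, while its covariance and the residual error decrease.

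### 3.2 Optimal activation function parameters

Let $m=\min\{1,\psi_1,\psi_2\}$, $\bar\psi=\max\{\psi_1,\psi_2\}$ and $\bar\alpha=\alpha\omega_\ell/(1-\alpha+\alpha\omega_\ell)$. For $\ell=1$ we have $\bar\alpha=\alpha$ under both sensitivities. Define

$$
\begin{aligned}
P(s)&=\psi_1\psi_2-(1+\psi_1+\psi_2)s^2+2s^3, & U(s)&=\psi_1u^2+\eta K,\\
\Xi(s)&=\psi_1u\,(u_1u_2-vu)-\eta s\,(u_1^2+uu_1+vu), & p(s)&=\bar\alpha P(s)^2-\psi_2\,\Xi(s),
\end{aligned}
$$

and

$$\mathcal L(s)=\psi_2\,U(s)/P(s)+2\bar\alpha s .$$

**Theorem 3.** *Let Assumptions 2 and 4 hold, and let $\alpha\in[0,1)$ and $\mathcal S\in\{\mathcal S_1,\mathcal S_2\}$.*

*(i) An admissible AF minimizes $L^\infty$ among admissible AFs if and only if it is a polynomial of degree $\ell$ with*

$$
h_\ell^2=\frac{\lambda\psi_1\psi_2\,s}{(1-s)(\psi_1-s)(\psi_2-s)},\tag{3}
$$

*where $s$ minimizes $\mathcal L$ on $[0,m)$.*

*(ii) The polynomial $p$ has at most three roots $s_1\le s_2\le s_3$ in $(0,m)$, counted with multiplicity, and every minimizer of $\mathcal L$ is $s_1$ or $s_3$. If $\bar\alpha=0$, or if $1+\psi_1+\psi_2\ge6m$, there is at most one root.*

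*(iii) A minimizer exists exactly in the cases given in Table 1. Otherwise the infimum of $L^\infty$ is approached by polynomials of degree $\ell$ with $|h_\ell|\to\infty$.*

| Parameters | A minimizer exists if and only if |
|---|---|
| $\eta=0$ and $\min\{\psi_1,\psi_2\}>1$ | $\bar\alpha>0$ |
| $\psi_1=1<\psi_2$; or $\eta=0$ and $\psi_2=1<\psi_1$ | $2\bar\alpha\big(1+s-\frac{2s^2}{\bar\psi}\big)+\frac{\eta(1+2s)}{\bar\psi-1}\ge1$ for some $s\in[0,1)$ |
| $\eta=0$ and $\psi_1=\psi_2=1$ | $\bar\alpha>1/9$ |
| all other cases | always |

*Table 1: Existence of an optimal AF.*

**Remark 2.** Wang & Bento break ties by minimizing the Gaussian $L^1$ or $L^2$ norm of $\sigma'$. For $\ell=1$, both norms of an optimal AF equal $|h_1|$, and (3) increases with $s$. Their bilevel problem is therefore solved by $\sigma(x)=h_0+h_1x$, with $h_1$ given by (3) at the smallest minimizer of $\mathcal L$.

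*Proof's main ideas.* At fixed $s$, all quantities in (2) are non-decreasing in $t$, and $R$ is strictly increasing. This forces $t=0$ and leaves the function $\mathcal L$. A partial fraction expansion shows that $\mathcal L$ has at most two inflection points. Its behavior at $s=m$ decides existence.

### 3.3 Important observations

**Observation 1: the three limits.** Let $\ell=1$.

*Overparameterized limit.* As $\psi_1\to\infty$,

$$p/\psi_1^2\to\alpha(\psi_2-s^2)^2-\psi_2(uu_2-\eta s).$$

Up to a factor $16$, this is the quartic in Theorem 10 of Wang & Bento at $x=2s-1$. The quantities in (2) stop depending on $t$, so linear and non-linear AFs tie. At every finite $\psi_1$ the linear AF wins strictly.

*Large sample limit.* As $\psi_2\to\infty$, $p/\psi_2^2\to\alpha(\psi_1-s^2)^2-\psi_1uu_1$. This gives the quartic of their Theorem 11. The second row of Table 1 gives their threshold $\alpha>1/4$.

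*Ridgeless limit.* Fix an AF with $\mu_\star>0$, let $\psi_1\neq\psi_2$, and let $\lambda\to0^+$ as in their Theorem 9. Then $(s,t)$ tends to a point with $s<1$, $t>0$ and $s+t=\min\{\psi_1,\psi_2\}$. The point $(s,0)$ lies in $\mathcal T$ and has a strictly smaller objective. By (1), a linear AF attains it at every $\lambda>0$.

The gap can be large. Take $F_1=\tau=1$, $F_\star=\alpha=0$ and $\psi_2=3$, as in their Figure 1(B), and take $\psi_1=6$. The ridgeless optimum is

$$\min_s\Big\{u+\frac{3(1+u^2)}{3-s^2}\Big\}\approx1.48 .$$

Theorem 3 gives $s\approx0.71$, $h_1^2\approx3.6\lambda$ and a test error of about $0.32$.

**Observation 2: no double descent.** The infimum of $L^\infty$ does not depend on $\lambda$. It is non-increasing in $\psi_1$ and $\psi_2$, because this holds for $R(s,0)$ and the interval $[0,m)$ can only grow. Demir & Doğan (2023) observed such monotonicity numerically for the test error. Simon et al. (2024) established it for their risk formula under tuning of $\lambda$.

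**Observation 3: both roots are needed.** Take $\ell=1$, $\eta=0$ and $\psi_1=\psi_2=1+\varepsilon$, and write $R_0(s)=R(s,0)$. Then $R_0(1)=0$, while $R_0(s)\to1/(1+2s)$ for $s<1$ as $\varepsilon\to0$. The values at $1/2$, $3/4$ and $1$ show that $R_0$ is not convex for small $\varepsilon$.

On $[0,1]$, the function $R_0+2\alpha s$ has the unique minimizer $1$ at $\alpha=0$. At $\alpha=1$ it equals $1+S$ and has the unique minimizer $0$. For $\alpha\in(0,1)$ its minimizers are interior (Appendix B.5). If the minimizer were always unique, it would vary continuously with $\alpha$ and visit every point. Then $R_0$ would have a supporting line everywhere and would be convex. Hence some $\alpha\in(0,1)$ has two optimal values of $|h_1|$.

## 4 Conclusion and future work

At positive regularization, and with width comparable to sample size, the part of an AF above the learnable degree is harmful. Rescaling the AF provides the same regularization at a lower cost in variance. This reduces the design of AFs to a problem in one variable, which we solved.

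Our arguments use the square loss, and we make no claim for other losses. Theorem 3 concerns admissible AFs that do not depend on $d$. For $\ell\ge2$ and $\alpha>0$, letting low-degree coefficients vanish as $d$ grows offers further trade-offs that we have not optimized.

## Appendix A. More on related work

The high-degree part of an AF is known to act as a self-induced penalty (Mei & Montanari, 2022; Ghorbani et al., 2021). Kobak et al. (2020) found a similar effect for noise features. It is also known that in the proportional regime the RFR model cannot beat tuned linear regression on the inputs (see Ba et al., 2022). That comparison is with a different model, which has no first layer. Theorem 2 keeps the first layer and the width fixed and gives a strict gain.

Simon et al. (2024) express the RFR risk through "learnabilities" under a Gaussian ansatz, and Defilippis et al. (2024) prove the formula under a concentration hypothesis. Our variables $s$ and $t$ come from that description. The idea of comparing two models at a matched effective penalty also underlies the monotonicity theorem of Simon et al. They vary $N$ and $n$, whereas we vary the AF.

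Dohmatob (2021) and Dohmatob & Bietti (2022) use the mean squared gradient to measure the robustness of random feature models.

Lemma 2 uses a truncation argument in the style of Koltchinskii & Mendelson (2015). Lemma 3 is a version of the standard deterministic equivalent for ridge regression, proved by leaving one sample out (Louart et al., 2018; Hastie et al., 2022; Latourelle-Vigeant & Paquette, 2023). We claim no novelty for these tools and prove them in the form that we need.

## Appendix B. Proofs

Random weights and targets are handled by conditioning. With probability arbitrarily close to one, the hypotheses hold with deterministic constants and rates, and the deterministic statements then apply. We write $\Omega+\kappa$ for $\Omega+\kappa I$.

### B.1 Facts about spherical harmonics

See Atkinson & Han (2012) for the classical results used in (F1)–(F3).

**(F1)** Let $Y_j\in\mathbb R^{N\times D_j}$ contain the values of an orthonormal basis $(Y_{jk})_k$ of degree $j$ at the points $\sqrt d\,w_i$. The addition formula gives

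$$q_j(\langle w_i,x\rangle)=D_j^{-1/2}\sum_kY_{jk}(\sqrt d\,w_i)Y_{jk}(x).$$

Hence $G_j=Y_jY_j^\top/D_j$ and $\|\mathsf P_jf_a\|_{L^2}^2=h_{j,d}^2\,a^\top G_ja$. The entries of $G_j$ are $Q_j(\langle w_i,w_k\rangle)$, where $Q_j$ is the Gegenbauer polynomial with $Q_j(1)=1$.

**(F2)** The negative Laplacian has eigenvalue $j(j+d-2)/d$ in degree $j$. Therefore $\operatorname{Var}g\le2\,\mathbb E\|\nabla g\|^2$ for functions $g$ on the sphere, and

$$\mathcal S_1=(1-1/d)^2\,\mathbb E\|\mathsf P_1f\|_{L^2}^2,\qquad \mathcal S_2=\sum_j\frac{j(j+d-2)}{d}\,\mathbb E\|\mathsf P_jf\|_{L^2}^2 .$$

**(F3)** Laplace's formula states that $Q_j(t)=\mathbb E\,(t+\mathrm i\xi\sqrt{1-t^2})^j$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The base has squared modulus at most $\min\{1,t^2+\xi^2\}$, so

$$\sup_{j\ge k}|Q_j(t)|\le C_k\,(|t|^k+d^{-k/2}).$$

**(F4)** A polynomial $g$ of degree at most $k$ satisfies $\|g\|_{L^r}\le(r-1)^{k/2}\|g\|_{L^2}$ for $r\ge2$ (Beckner, 1992).

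**(F5)** The density of a coordinate $X$ of $x$ converges to the normal density, and is at most $Ce^{-X^2/4}$ for $d\ge6$. So $\sigma(X)$ and $\sigma'(X)$ have bounded moments of every order. Dominated convergence gives $h_{j,d}\to h_j$, $\sum_jh_{j,d}^2\to\sum_jh_j^2$, and

$$\sum_j\frac{j(j+d-2)}d\,h_{j,d}^2=\mathbb E\,\sigma'(X)^2(1-X^2/d)\to\sum_jj\,h_j^2 .$$

**(F6)** Let the weights be i.i.d. uniform. If $N\le d^{j-c}$, then $\mathbb E\|G_j-I\|\to0$ (Ghorbani et al., 2021, Proposition 3). If $N/D_\ell\to\psi_1$, then the spectral distribution of $G_\ell$ converges to the Marchenko–Pastur law with ratio $\psi_1$ (Misiakiewicz, 2022; Xiao et al., 2022).

### B.2 Intermediary results

**Lemma 1.** *Let the weights be i.i.d. uniform and independent of $f_d$, with $d^c\le N\le d^{\ell+1-c}$. Under Assumption 2, the conditions on the weights in Assumption 3 hold in probability.*

*Proof.* A union bound gives $\max_{i\ne k}|\langle w_i,w_k\rangle|\le C\sqrt{\log d/d}$ with probability tending to one. The condition on $G_j$ is (F6). By (F1), the sum in Assumption 3 has expectation $N\|\mathsf P_jf_d\|_{L^2}^2/D_j\to0$. ∎

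**Lemma 2.** *Let $z_1,\dots,z_n$ be i.i.d. vectors with second moment $\Omega$. Suppose that $\operatorname{Tr}\Omega\le Cn$ and that $\mathbb E\langle b,z\rangle^4\le C(b^\top(\Omega+I)b)^2$ for all $b$. Then, with probability at least $1-e^{-cn}$,*

$$\frac1n\sum_iz_iz_i^\top+I\succeq c\,(\Omega+I).$$

*Proof.* For $A,\Lambda\ge1$, let $\phi(y)=\min\{y^2,A^2\}$ and $\mathcal B=\{b:b^\top(\Omega+\Lambda)b=1\}$. On $\mathcal B$ we have $\mathbb E\phi(\langle b,z\rangle)\ge b^\top\Omega b-C/A^2$. Let

$$Z=\sup_{b\in\mathcal B}\Big(\mathbb E\phi(\langle b,z\rangle)-\frac1n\sum_i\phi(\langle b,z_i\rangle)\Big).$$

The function $\phi$ is $2A$-Lipschitz. Symmetrization and contraction give, with random signs $\varepsilon_i$,

$$\mathbb EZ\le4A\,\mathbb E\Big\|\frac1n\sum_i\varepsilon_i(\Omega+\Lambda)^{-1/2}z_i\Big\|\le4A\sqrt{C/\Lambda}.$$

Choose $A$ and then $\Lambda$ so that $C/A^2$ and $\mathbb EZ$ are at most $1/4$. By the bounded differences inequality, $Z\le1/2$ with probability at least $1-e^{-n/(8A^4)}$. On this event $n^{-1}\sum_iz_iz_i^\top+\Lambda\succeq(\Omega+\Lambda)/4$. ∎

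**Lemma 3.** *Let $(z_i,y_i)_{i\le n}$ be i.i.d. in $\mathbb R^N\times\mathbb R$, and let $\hat a$ be the ridge estimator with penalty $\gamma\in[c,C]$. Let $\Omega\succeq0$ and $\nu$ satisfy $\|\mathbb Ezz^\top-\Omega\|+\|\mathbb Eyz-\nu\|\to0$, and put $T=\Omega+I$. Suppose that $\operatorname{Tr}T\le Cn$, that $\mathbb Ey^4\le C$, and that*

$$
\mathbb E\langle b,z\rangle^4\le C(b^\top Tb)^2\ \text{ for all } b,\qquad \sup_{\|M\|\le1}\operatorname{Var}(z^\top Mz)=o(n^2).\tag{4}
$$

*Let $\kappa>0$ be the unique solution of*

$$\gamma/\kappa+n^{-1}\operatorname{Tr}\Omega(\Omega+\kappa)^{-1}=1,\tag{5}$$

*and put*

$$H=(\Omega+\kappa)^{-1},\qquad \bar a=H\nu,\qquad \mathcal R=\frac{\mathbb Ey^2-2\nu^\top\bar a+\bar a^\top\Omega\bar a}{1-n^{-1}\operatorname{Tr}(\Omega H)^2}.$$

*Then a fresh sample satisfies $\mathbb E(y-z^\top\hat a)^2=\mathcal R+o(1)$. For deterministic $0\preceq M\preceq CT$,*

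$$\mathbb E\,\hat a^\top M\hat a=\bar a^\top M\bar a+\frac{\mathcal R}{n}\operatorname{Tr}(MH\Omega H)+o(1).\tag{6}$$

*Proof.* Equation (5) gives $\gamma\le\kappa\le\gamma+C$, so $\pi:=\gamma/\kappa\in[c,1]$. The denominator of $\mathcal R$ is at least $\pi$.

Replace $z,a,\Omega,\nu,M,H$ by $T^{-1/2}z$, $T^{1/2}a$, $T^{-1}\Omega$, $T^{-1/2}\nu$, $T^{-1/2}MT^{-1/2}$, $TH$. The conclusions are unchanged. The penalty becomes $a^\top\Gamma a$ with $\Gamma=\gamma T^{-1}$, and $H=(\Omega+\Gamma/\pi)^{-1}$. Now $\Omega,\Gamma,H,M,\nu$ are bounded, $\mathbb E\langle b,z\rangle^4\le C\|b\|^4$, and the variance bound in (4) still holds. Below, $M$ denotes any bounded deterministic matrix.

*Step 1: moments.* Let $V=(n^{-1}\sum_iz_iz_i^\top+\Gamma)^{-1}$. A subscript "$-$" means that sample 1 is deleted, keeping the factor $1/n$.

We always have $\|V\|\le Cn$. By Lemma 2, $\|V\|\le C$ outside an event of probability $e^{-cn}$. So $\|V\|$ has bounded moments of every order, and the same holds with one or two samples deleted.

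Since $\hat a^\top V^{-1}\hat a\le n^{-1}\sum_iy_i^2$, we have $\|\hat a\|^4\le n^{-1}\sum_i\|V\|^2y_i^4$. Deleting sample $i$ increases $V$ and makes it independent of $y_i$. Hence $\mathbb E\|\hat a\|^4\le C$, and likewise $\mathbb E\|\hat a_-\|^4\le C$. It follows that $e=y_1-z_1^\top\hat a_-$ is bounded in $L^4$.

Put $\delta_1=z_1^\top V_-z_1/n$ and $r_i=y_i-z_i^\top\hat a$. The rank-one update formula gives

$$Vz_1=\frac{V_-z_1}{1+\delta_1},\qquad r_1=\frac e{1+\delta_1},\qquad \hat a=\hat a_-+\frac{r_1}nV_-z_1 .\tag{7}$$

In particular, $\mathbb E\|\hat a-\hat a_-\|^2\le C/n$.

*Step 2: the resolvent.* The matrix $V_--V$ has rank at most one and lies between $0$ and $V_-$. Thus $|\operatorname{Tr}M(V-V_-)|\le\|M\|\|V_-\|$, and the Efron–Stein inequality gives $\operatorname{Var}(n^{-1}\operatorname{Tr}MV)\le C/n$. Together with (4), this yields

$$n^{-1}z_1^\top MV_-z_1-n^{-1}\mathbb E\operatorname{Tr}(\Omega MV)\to0\quad\text{in }L^2.\tag{8}$$

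Let $\delta=n^{-1}\mathbb E\operatorname{Tr}\Omega V$ and $\bar V=(\Omega/(1+\delta)+\Gamma)^{-1}$. Both are bounded, and $\delta_1-\delta\to0$ in $L^2$. By exchangeability, (7) and (8),

$$\frac{\operatorname{Tr}M}n=\mathbb E\frac{z_1^\top MV_-z_1}{n(1+\delta_1)}+\frac{\mathbb E\operatorname{Tr}(MV\Gamma)}n=\frac{\mathbb E\operatorname{Tr}(MV\bar V^{-1})}n+o(1).$$

Replacing $M$ by $\bar VM$ gives $n^{-1}\mathbb E\operatorname{Tr}MV=n^{-1}\operatorname{Tr}M\bar V+o(1)$.

For $M=\Omega$, this says that $\gamma(1+\delta)$ solves (5) up to $o(1)$. The left side of (5) has derivative at most $-\gamma/\kappa^2$ in $\kappa$, so $\gamma(1+\delta)=\kappa+o(1)$. Therefore $\|\bar V-H/\pi\|\to0$ and

$$r_1-\pi e\to0,\qquad \frac{z_1^\top MV_-z_1}{n}-\frac{\operatorname{Tr}(\Omega MH)}{\pi n}\to0\qquad\text{in }L^2.\tag{9}$$

*Step 3: mean and covariance.* The optimality condition for $\hat a$ is $\Gamma\hat a=n^{-1}\sum_ir_iz_i$. Test it against unit vectors and take expectations. By (9),

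$$\Gamma\,\mathbb E\hat a=\pi(\nu-\Omega\,\mathbb E\hat a)+o(1)$$

in norm. Hence $\|\mathbb E\hat a-\bar a\|\to0$.

Next test the condition against $M\hat a$. By (7), (9) and Step 1,

$$
\begin{aligned}
\mathbb E\,\hat a^\top\Gamma M\hat a&=\mathbb E\,r_1z_1^\top M\hat a_-+\mathbb E\,r_1^2\,z_1^\top MV_-z_1/n\\
&=\pi\,\mathbb E(\nu-\Omega\hat a)^\top M\hat a+\pi\,\mathbb Ee^2\cdot n^{-1}\operatorname{Tr}(\Omega MH)+o(1).
\end{aligned}
$$

Rearrange, replace $M$ by $HM$, and use $\|\mathbb E\hat a-\bar a\|\to0$. This gives

$$\mathbb E(\hat a-\bar a)^\top M(\hat a-\bar a)=\mathbb Ee^2\cdot n^{-1}\operatorname{Tr}(MH\Omega H)+o(1).$$

Finally, $\mathbb Ee^2$ and the error on a fresh sample both equal the numerator of $\mathcal R$ plus $\mathbb E(\hat a-\bar a)^\top\Omega(\hat a-\bar a)$, up to $o(1)$. Taking $M=\Omega$ gives $\mathbb Ee^2=\mathcal R+o(1)$, and (6) follows. ∎

**Lemma 4.** *Let Assumptions 1–3 hold, and let $\sigma_{\le\ell}=\sum_{j\le\ell}h_{j,d}q_j$. Put*

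$$\Omega_0=\sum_{j\le\ell}h_{j,d}^2G_j,\qquad \nu=\big(\mathbb E\,f_d(x)\,\sigma_{\le\ell}(\langle w_i,x\rangle)\big)_{i\le N}.$$

*Lemma 3 applies to the features of $\sigma$ with $(\Omega_0+\mu_\star^2,\nu)$, and to the features of $\sigma_{\le\ell}$ with $(\Omega_0,\nu)$. Moreover, $\sup_{j>\ell}\|G_j-I\|\to0$.*

*Proof.* We treat $z=(\sigma(\langle w_i,x\rangle))_{i\le N}$. The same proof covers $\sigma_{\le\ell}$, whose coefficients are bounded. Let $\varepsilon=\max_{i\ne i'}|\langle w_i,w_{i'}\rangle|$, and fix $k>\ell$ so large that $\varepsilon^k+d^{-k/2}=o(N^{-4})$.

*Second moments.* By (F3), $\sup_{j\ge k}\|G_j-I\|\le CN^{-3}$. Assumption 3 handles $\ell<j<k$. Hence

$$\mathbb Ezz^\top=\sum_jh_{j,d}^2G_j=\Omega_0+\mu_\star^2+o(1),$$

and its trace is at most $CN$.

Each fixed degree $j>\ell$ contributes $o(1)$ to $\mathbb Eyz$, by Assumption 3. For $j_0\ge\ell$, the Cauchy–Schwarz inequality bounds the contribution of all degrees above $j_0$ by $C(\sum_{j>j_0}h_{j,d}^2)^{1/2}$. Letting $d\to\infty$ and then $j_0\to\infty$ gives $\|\mathbb Eyz-\nu\|\to0$.

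*Quadratic forms.* The matrix $W$ with rows $w_i$ satisfies $\|W\|^2\le1+N\varepsilon$. By (F5), $\max_i|\sigma'(\langle w_i,x\rangle)|$ has $L^4$ norm at most $N^{o(1)}$, and $\mathbb E\|z\|^4\le CN^2$. For $\|M\|\le1$, (F2) then gives

$$\operatorname{Var}(z^\top Mz)\le8\|W\|^2\,\mathbb E\Big[\|z\|^2\max_i\sigma'(\langle w_i,x\rangle)^2\Big]\le(1+N\varepsilon)N^{1+o(1)}=o(n^2).$$

*Fourth moments.* Write $\langle b,z\rangle=\mathsf P_{\le k}f_b+\sum_ib_ig_i$, where $g_i=\sum_{j>k}h_{j,d}q_j(\langle w_i,x\rangle)$. The first term obeys the bound in (4) by (F4). The $g_i$ have bounded moments of every order, by (F4) and (F5).

Expand $\mathbb E(\sum_ib_ig_i)^4$. The terms in which no index appears exactly once contribute at most $C\|b\|^4$.

Now suppose that $i$ appears exactly once. Let $\Pi$ project onto the span of the other weights in the term. These are at most three nearly orthogonal vectors, so $\|\Pi w_i\|\le C\varepsilon$. Let $\mathsf U$ be Haar distributed among the orthogonal maps that fix this span pointwise. Conditioning on $\Pi x$ amounts to averaging over $\mathsf U$, so

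$$\big\|\mathbb E[g_i\mid\Pi x]\big\|_{L^2}^2=\mathbb E_{\mathsf U}\sum_{j>k}h_{j,d}^2\,Q_j(\langle w_i,\mathsf Uw_i\rangle).$$

We have $|\langle w_i,\mathsf Uw_i\rangle|\le C\varepsilon^2+|\xi'|$, where $\xi'$ is a coordinate of a uniform unit vector in dimension at least $d-3$. By (F3), the last display is at most $CN^{-4}$.

The other three factors in the term are functions of $\Pi x$. So the product of the four $g$'s has expectation at most $CN^{-2}$ in absolute value. All such terms together contribute at most $CN^{-2}(\sum_i|b_i|)^4\le C\|b\|^4$. ∎

### B.3 Proof of Theorem 2

Let $\Omega=\Omega_0+\mu_\star^2$, and let $\kappa,H,\bar a,\mathcal R$ be the quantities of Lemma 3 for $\sigma$. Put $g=\kappa+\mu_\star^2$, so that $H=(\Omega_0+g)^{-1}$. Define

$$\tilde\gamma=g\,(1-n^{-1}\operatorname{Tr}\Omega_0H),\qquad b_d=\sqrt{\gamma/\tilde\gamma}.$$

By (5), $\gamma\le\tilde\gamma\le g\le C$, so $b_d\in[c,1]$. Training $\tilde\sigma=b_d\sigma_{\le\ell}$ with penalty $\gamma$ gives the same function as training $\sigma_{\le\ell}$ with penalty $\tilde\gamma$. For the latter problem, the solution of (5) is $g$. The two problems therefore have the same $H$ and the same $\bar a$.

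Let $\mathcal N=\mathbb Ey^2-2\nu^\top\bar a+\bar a^\top\Omega_0\bar a$. This is a mean squared error, so $\mathcal N\ge0$. Up to $o(1)$, the two values of $\mathcal E+\tau^2$ are

$$\mathcal R=\frac{\mathcal N+\mu_\star^2\|\bar a\|^2}{1-n^{-1}\operatorname{Tr}(\Omega_0+\mu_\star^2)^2H^2},\qquad \tilde{\mathcal R}=\frac{\mathcal N}{1-n^{-1}\operatorname{Tr}\Omega_0^2H^2}.$$

Both denominators lie in $(0,1]$, and the second exceeds the first by at least $\mu_\star^4\,n^{-1}\operatorname{Tr}H^2$. By Jensen's inequality,

$$N^{-1}\operatorname{Tr}H^2\ge(N^{-1}\operatorname{Tr}\Omega_0+g)^{-2}\ge c.$$

Hence $\mathcal R\ge(1+c\mu_\star^4)\tilde{\mathcal R}$.

For $j\le\ell$, apply (6) with $M=h_{j,d}^2G_j\preceq\Omega_0$. The first term is the same in both problems. The second is at least as large for $\sigma$, because $\mathcal R\ge\tilde{\mathcal R}$ and $H\Omega H\succeq H\Omega_0H$. So $\mathbb E\|\mathsf P_jf\|_{L^2}^2$ is at least as large for $\sigma$, up to $o(1)$. The predictor trained with $\tilde\sigma$ has no component of degree above $\ell$. Both sensitivity bounds now follow from (F2). ∎

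### B.4 Proof of Theorem 1

*The bijection.* With $y=1/\Upsilon$, equations (1) and the condition $(s,t)\in\mathcal T$ read

$$s=\frac{h_\ell^2y}{1+h_\ell^2y},\qquad t=\mu_\star^2y,\qquad \lambda\psi_1\psi_2\,y=(\psi_1-s-t)_+(\psi_2-s-t)_+ .$$

In the last equation, the left side increases from $0$ to $\infty$ with $y$. The right side is continuous, non-increasing, and positive at $y=0$. So there is exactly one solution.

*Traces.* Fix $g>0$ and let $H=(\Omega_0+g)^{-1}$. The matrix $\Omega_0-h_{\ell,d}^2G_\ell$ has rank $o(D_\ell)$. By (F6), $D_\ell^{-1}\operatorname{Tr}\Omega_0H\to s=s(g)$, where $s\in[0,\min\{1,\psi_1\})$ solves the Marchenko–Pastur equation

$$gs=h_\ell^2\,uu_1 .\tag{10}$$

Differentiating (10) gives $r:=-gs'(g)=vu_1/K=v-v^2/K$.

*The target.* Let $\Phi=[h_{j,d}D_j^{-1/2}Y_j]_{j\le\ell}$, and let $\beta$ list the harmonic coefficients of $\mathsf P_{\le\ell}f_d$. Then $\Omega_0=\Phi\Phi^\top$ and $\nu=\Phi\beta$. Put $J=(\Phi^\top\Phi+g)^{-1}$. With $\bar a=H\nu=\Phi J\beta$, the coefficients of $\mathsf P_{\le\ell}f_{\bar a}$ are

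$$\Phi^\top\bar a=\beta-gJ\beta .$$

The rows $\phi_i$ of $\sqrt N\Phi$ are i.i.d. Their second moment $\Sigma$ is diagonal, with entries $h_{j,d}^2N/D_j$. By (F4) and Lemma 2, $J\preceq C(\Sigma+I)^{-1}$ with probability at least $1-e^{-cN}$. By admissibility, the entries of $\Sigma$ with $j<\ell$ diverge. So all blocks of $J$ other than the $(\ell,\ell)$ block tend to zero in norm.

The $(\ell,\ell)$ block of $\mathbb EJ$ is symmetric and commutes with the irreducible action of the orthogonal group on harmonics of degree $\ell$. It is therefore a multiple of the identity. The multiple tends to $u/g$, as one sees by taking the trace.

Let $\beta_\ell$ be the part of $\beta$ of degree $\ell$, and let $J_{-i}$ be $J$ with row $i$ of $\Phi$ deleted. This deletion changes $\beta_\ell^\top J\beta_\ell$ by at most $\langle\phi_i,J_{-i}\beta_\ell\rangle^2/N$. By (F4) and Lemma 2, the second moment of the change is at most

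$$CN^{-2}\,\mathbb E(\beta_\ell^\top J_{-i}\Sigma J_{-i}\beta_\ell)^2\le CN^{-2}.$$

The Efron–Stein inequality now gives $g\,\beta^\top J\beta\to F_\ell^2u$.

Both limits above concern Stieltjes transforms of measures of bounded mass. They therefore hold locally uniformly in $g$ and may be differentiated. Writing $\operatorname{tr}=D_\ell^{-1}\operatorname{Tr}$, we obtain

$$
\begin{gathered}
\operatorname{tr}(gH)\to u_1,\quad \operatorname{tr}(g\Omega_0H^2)\to r,\quad \operatorname{tr}(\Omega_0H)^2\to s-r,\quad \operatorname{tr}(gH)^2\to u_1-r,\\
g\|\bar a\|^2\to F_\ell^2r,\qquad \|gJ\beta\|^2\to F_\ell^2(u-r),\qquad \|\mathsf P_\ell f_{\bar a}\|_{L^2}^2\to F_\ell^2(s-r).
\end{gathered}\tag{11}
$$

*The fixed point.* Now take $g=\kappa+\mu_\star^2$, where $\kappa$ solves (5) for $\Omega=\Omega_0+\mu_\star^2$. By monotonicity, $\kappa$ converges to the solution of the limiting equation. At the limit, put $\vartheta=\mu_\star^2/g$ and $t=\vartheta u_1$. Then $\operatorname{tr}\Omega H\to s+t$, and

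$$\kappa=\frac{g\,(\psi_1-s-t)}{u_1},\qquad \lambda\psi_1=\kappa\Big(1-\frac{s+t}{\psi_2}\Big).$$

So $(s,t)\in\mathcal T$ and $g/u_1=\Upsilon$. Together with (10), this proves (1).

*Test error.* We have $\vartheta r=tv/K$ and $\vartheta^2(u_1-r)=t^2/K$. By (11),

$$\operatorname{tr}(\Omega H)^2\to s-r+2\vartheta r+\vartheta^2(u_1-r)=s^2+(v+t)^2/K .$$

The numerator of $\mathcal R$ is

$$\tau^2+\|\mathsf P_{>\ell}f_d\|_{L^2}^2+\|gJ\beta\|^2+\mu_\star^2\|\bar a\|^2\to F_\ell^2\big(\eta+u^2+v(v+t)/K\big).$$

Hence $\mathcal R\to F_\ell^2R$.

*Sensitivity.* Apply (6) with $M=h_{j,d}^2G_j$. For $j<\ell$, the trace in (6) is at most $\operatorname{rank}M=o(n)$, so $\mathbb E\|\mathsf P_jf\|_{L^2}^2\to F_j^2$. For $j=\ell$ we may therefore replace $M$ by $\Omega_0$ in the trace. This gives

$$\mathbb E\|\mathsf P_\ell f\|_{L^2}^2\to F_\ell^2\Big(s-r+\frac R{\psi_2}(s-r+\vartheta r)\Big)=F_\ell^2S .$$

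For the degrees above $\ell$ in $\mathcal S_2$, take $M=\sum_{j>\ell}\frac{j(j+d-2)}dh_{j,d}^2G_j$. By Lemma 4 and (F5), $M=\bar\omega\mu_\star^2I+o(1)$. Its contribution tends to

$$\bar\omega F_\ell^2\Big(\vartheta r+\frac R{\psi_2}\big(\vartheta r+\vartheta^2(u_1-r)\big)\Big)=\bar\omega F_\ell^2\,tB .$$

The claim follows from (F2). ∎

### B.5 Proof of Theorem 3

**Part (i).** If $(s,t)\in\mathcal T$, then $(s,0)\in\mathcal T$. At fixed $s$, the numerator of $R$ is positive and non-decreasing in $t$, and its denominator is positive and strictly decreasing. So $R$ is strictly increasing in $t$, and $B$ and $S$ are non-decreasing. Since $\alpha<1$ and $\bar\omega tB\ge0$, every AF with $t>0$ is strictly worse than an admissible AF with parameters $(s,0)$. The latter is a polynomial of degree at most $\ell$ that satisfies (3).

Rearranging (2) gives $R=\eta+1-2s+S+tB$. Direct expansion gives

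$$P=K(\psi_2-s^2)-v^2=u_1u_2+v(u_1+u_2),\qquad Ku^2+v^2=\psi_1u^2 .\tag{12}$$

Hence $P>0$ on $[0,m)$ and $R_0:=R(\cdot,0)=\psi_2U/P$. At $t=0$,

$$L^\infty=(1-\alpha+\alpha\omega_\ell)F_\ell^2\,\mathcal L(s)+\text{constant}.$$

Using $P'=-2s(u+u_1+u_2)$ and $U'=-2\psi_1u-2\eta s$, we find $U'P-UP'=-2\Xi$. Therefore

$$\mathcal L'=2p/P^2,\qquad \mathcal L'(0)=2(\bar\alpha-1)<0 .\tag{13}$$

Every minimizer thus has $s>0$, so the degree is exactly $\ell$.

**Part (ii).** If $\psi_1=\psi_2=1$, then

$$R_0=\frac{1+\eta/3}{1+2s}+\frac{2\eta/3}{1-s},\tag{14}$$

so $\mathcal L''>0$ and there is at most one root.

Otherwise let $\Psi=1+\psi_1+\psi_2$. We have $P(0)>0$. Also $P(\Psi/3)=\psi_1\psi_2-(\Psi/3)^3<0$, by the inequality of arithmetic and geometric means. So $P$ has simple roots $\varrho_0<0<m\le\varrho_1<\varrho_2$.

By (12), $P(\pm\sqrt{\psi_1})\le0$. Hence $\varrho_0,\varrho_1\in[-\sqrt{\psi_1},\sqrt{\psi_1}]$, which gives $U(\varrho_0)>0$ and $U(\varrho_1)\ge0$. Since $P'(\varrho_0)>0>P'(\varrho_1)$,

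$$R_0=\frac{c_0}{s-\varrho_0}+\frac{c_1}{\varrho_1-s}+\frac{c_2}{\varrho_2-s},\qquad c_0>0,\quad c_1\ge0,\quad c_2\in\mathbb R .$$

In the variable $y=1/(\varrho_2-s)$,

$$\tfrac12(\varrho_2-s)^3\mathcal L''=\frac{c_0}{((\varrho_2-\varrho_0)y-1)^3}+\frac{c_1}{(1-(\varrho_2-\varrho_1)y)^3}+c_2 .$$

Both denominators are positive for $s\in[0,m)$, so the right side has a positive second derivative in $y$. Counting multiplicity, $\mathcal L''$ has at most two zeros in $(0,m)$, and $\mathcal L'$ has at most three. Since $\mathcal L'(0)<0$, it can change from negative to positive only at $s_1$ or $s_3$.

*The case $\Psi\ge6m$.* Here $P''=12s-2\Psi<0$ on $[0,m)$, and

$$\Big(\frac{u^2}P\Big)''=\frac{2(P+uP')^2-u^2PP''}{P^3}>0 .$$

The same identity with $K$ in place of $P$ shows that $u^2/K$ is convex. By (12),

$$P/K=\psi_2+1-2s-\psi_1u^2/K.$$

This function is positive and concave, so $K/P$ is convex. Hence $R_0=\psi_1\psi_2u^2/P+\eta\psi_2K/P$ has a positive second derivative, and there is at most one root.

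*The case $\bar\alpha=0$.* Here $p=-\psi_2\Xi$ and $\Xi=\psi_1uu_1(\psi_2-\varphi)$, where

$$\varphi=s+\frac{su^2}{u_1}+\frac\eta{\psi_1}\Big(\frac{su_1}u+s+\frac{s^2u}{u_1}\Big).$$

With $\xi=u/u_1>0$, differentiation gives

$$\varphi'=u(1+\xi)+s(1-\xi)^2+\frac\eta{\psi_1}\Big((1+s\xi)^2+\frac{(1-s\xi)^2(1+s\xi)}{u\xi}\Big)>0 .$$

Again there is at most one root.

**Part (iii).** We distinguish cases according to which of $1,\psi_1,\psi_2$ equal $m$.

*Case 1: exactly one of them equals $m$.* By (12), $P(m)>0$. If $m<1$, then $u_1u_2=0$ at $s=m$, so $\Xi(m)<0$. If $m=1$, then $\Xi(m)=-\eta(\psi_1-1)^2$. By (13), $\mathcal L'(m)>0$ and a minimizer exists, unless $m=1$ and $\eta=\bar\alpha=0$. In that exception $\mathcal L>0=\mathcal L(1)$ on $[0,1)$, so there is no minimizer. This gives the first row of Table 1.

*Case 2: $\psi_1=\psi_2<1$, or $\psi_2=1<\psi_1$ with $\eta>0$.* Here $P(m)=0<U(m)$. So $\mathcal L\to\infty$ as $s\to m$, and a minimizer exists.

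*Case 3: $\psi_1=1<\psi_2$, or $\psi_2=1<\psi_1$ with $\eta=0$.* Cancelling a factor $u$ gives

$$R_0=\frac{u+\eta(1+s)}{A(s)},\qquad A(s)=1+s-\frac{2s^2}{\bar\psi},$$

where $A>0$ on $[0,1]$. Consequently

$$\mathcal L(s)-\mathcal L(1)=\frac u{A(s)}\Big(1-\frac{\eta(1+2s)}{\bar\psi-1}-2\bar\alpha A(s)\Big).$$

A minimizer exists in $[0,1)$ exactly when this expression is non-positive somewhere in $[0,1)$. This gives the second row.

*Case 4: $\psi_1=\psi_2=1$.* Use (14). If $\eta>0$, then $\mathcal L\to\infty$ as $s\to1$, and a minimizer exists. If $\eta=0$, a critical point satisfies $\bar\alpha(1+2s)^2=1$. Such a point lies in $[0,1)$ exactly when $\bar\alpha>1/9$. This gives the third row.

Whenever no minimizer exists, $m=1$ and the infimum is approached as $s\to1$. By (3), this means $|h_\ell|\to\infty$. ∎

## Appendix C. Details regarding the objective of Wang & Bento

This appendix is not used in the proofs. Let $\ell=1$, $\mu_\star>0$ and $\zeta=h_1/\mu_\star$. The general formulas of Wang & Bento (2023, Theorems 12 and 13) involve polynomials $\mathscr E_i$ and $\mathscr D_i$ in $\zeta^2$ and in the fixed point $\chi$ of Mei & Montanari (2022).

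Put $t=-\chi$ and $s/u=-\chi\zeta^2$. The equation for $\chi$ then becomes (1). With $\Delta=K(\psi_2-s^2)-(v+t)^2$, expansion gives

$$
\begin{gathered}
-u^3\mathscr E_0=u^3\mathscr D_0=\Delta,\qquad -u^3\mathscr E_1=\psi_2\big(Ku^2+v(v+t)\big),\qquad -u^3\mathscr E_2=\psi_2K-\Delta,\\
-u^4\zeta^2\mathscr D_1=s^2(\psi_1+1-2s)(\psi_2+1-2s)+tv(1-2s)-t^2s^2,\qquad u^3\zeta^2\mathscr D_2=Ks^2+v(v+t).
\end{gathered}
$$

Substituting these identities, their test error equals $F_1^2R-\tau^2$ and their sensitivity equals $F_1^2S$, in agreement with Theorem 1.
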